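# Sharp Well-Posedness Thresholds for Implicit Neural Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

SheafDEQ is an implicit graph neural network whose propagation operator is a cellular sheaf inferred from the current state. Its main theorem asserts that shifting the activation by $\beta\ge1.2$ yields a unique, globally attracting equilibrium for arbitrary weights. We show that this theorem is false, for every shift and on every connected graph, as is the subhomogeneous fixed-point theorem on which it rests. What, then, makes an adaptive sheaf equilibrium well posed? We prove global convergence under an explicit condition on the weight gain and the sensitivity of the sheaf. The result holds for every $\beta>1$ and tolerates unbounded communication delays. For $\beta\ge1.2$, the condition is optimal up to an absolute constant on every graph, simultaneously in all parameters. For fixed sheaves we find the exact critical gains: $1$ for synchronous inference and $1/\sqrt2$ for asynchronous inference. We also find the exact shift that guarantees contraction without a norm constraint when sign cancellation is bounded.

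## 1 Introduction

An implicit graph neural network (GNN) represents a graph by a solution of $H=\mathcal T(H)$, usually computed by repeating the update $\mathcal T$. For this to define a predictor, the solution must be unique and the iteration must find it. A distributed implementation must also find it from outdated messages.

Bourgerie, Girdzijauskas and Fodor (2026) proposed SheafDEQ to obtain these properties with signed, matrix-valued and state-dependent propagation. Its update is

$$\mathcal T(H)=\tanh(\mathcal P(H))+\beta\mathbf 1+B, \tag{1}$$

where $\mathcal P$ is an adaptive sheaf convolution and $B$ encodes the input. Their Theorem 3.2 states that if $\mathcal P$ is Lipschitz on the positive orthant, $B\ge0$ and $\beta\ge1.2$, then $\mathcal T$ has a unique fixed point, which attracts every positive state at a linear rate. Their Corollary 3.3 extends the convergence to bounded delays. Neither statement restricts the weights.

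Both statements fail. The proof controls the derivative of $\mathcal T$ only along the ray through the current state, and signed weights can expand the other directions. An improvement of the theorem must therefore first correct it. We give a replacement for the same architecture and show that its hypothesis is essentially the weakest of its kind.

Our contributions are:

- We construct models that satisfy all the hypotheses above and have $2^n$ attracting equilibria on a graph with $n$ nodes. We also show that the Lipschitz hypothesis excludes most forms of adaptivity.
- We prove well-posedness for adaptive sheaves without that hypothesis. With $d,q\ge2$ and $\beta\ge1.2$, the largest weight gain that guarantees it is, up to absolute constants,
$$\frac1{1+\gamma L\sqrt d\,(1+b/\beta)}.$$
Here $d$ is the stalk dimension, $q$ the number of channels, $L$ the sensitivity of the sheaf, $b$ a bound on the input, and $\gamma$ the largest row sum of the normalized adjacency matrix.
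- For fixed sheaves we show that delays lower the critical gain from exactly $1$ to exactly $1/\sqrt2$, on every graph.
- We identify conditions under which a shift does replace a norm constraint, with an exact threshold in terms of sign cancellation.

Section 2 recalls the background, Section 3 states the results, and Appendix A contains the proofs.

## 2 Background and Related Work

**Implicit GNNs.** Well-posedness has been obtained from norm or spectral bounds (Scarselli et al., 2009; Gu et al., 2020), monotone operators (Winston and Kolter, 2020), nonnegative weights with concave activations (Gabor et al., 2024), and strongly convex energies (Solodova et al., 2025). These works do not treat sheaves inferred from the state.

**Subhomogeneous deep equilibrium models.** A differentiable positive map $T$ is $\mu$-subhomogeneous if $|DT(h)h|\le\mu T(h)$ entrywise. It is strongly $\mu$-subhomogeneous if $|DT(h)|\,h\le\mu T(h)$. Sittoni and Tudisco (2024, Theorems 3.6 and 3.7) assert that, for Lipschitz maps and $\mu<1$, the first condition gives a contraction in the Thompson metric $\delta_{\mathrm T}(h,h')=\|\log h-\log h'\|_\infty$, and hence a unique fixed point. The SheafDEQ proof invokes this assertion. Contraction actually corresponds to the second condition, because the absolute row sums of the Jacobian in logarithmic coordinates are $(|DT(h)|h)_i/T_i(h)$.

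**Sheaf convolution.** Let $G$ be connected, with $n\ge2$ nodes and degrees $d_v$. A cellular sheaf attaches a restriction map $F_{v\triangleleft e}\in\mathbb R^{d\times d}$ to each incidence of a node and an edge (Hansen and Ghrist, 2019; Bodnar et al., 2022). SheafDEQ stores each edge in both orientations. Averaging the two copies, we define the normalized sheaf Laplacian by

$$x^\top\Delta_Fx=\frac12\sum_{e=(u\to v)}\Big\|\frac{F_{u\triangleleft e}x_u}{\sqrt{d_u}}-\frac{F_{v\triangleleft e}x_v}{\sqrt{d_v}}\Big\|^2 .$$

The propagation matrix is $I-\Delta_F$. All results and proofs also apply if only one copy of each edge is kept.

**Relation to prior work.** Several of our tools are classical. Contractions in a weighted block-maximum norm converge under arbitrary delays (Bertsekas and Tsitsiklis, 1989), while Euclidean contractions need not (Chazan and Miranker, 1969). The synchronous bound for fixed sheaves follows from the standard estimate $0\preceq\Delta_F\preceq2I$.

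The closest asynchronous result for sheaves is that of Zhao et al. (2025). It concerns gradient descent on the energy of a fixed sheaf, with bounded delays and a sufficiently small step. The entrywise criterion of Gu et al. (2020) can be applied to a fixed sheaf, but it can lose a factor $\sqrt q$, for instance when the channel matrix is a normalized Hadamard matrix. To our knowledge, the counterexample, the matching bounds for adaptive sheaves and the constant $1/\sqrt2$ in this setting are new.

| Result | Propagation | Condition | Delays | Sharpness |
|---|---|---|---|---|
| Bourgerie et al. (2026) | adaptive sheaf | $\beta\ge1.2$, $\mathcal P$ Lipschitz | bounded | false as stated |
| Zhao et al. (2025) | fixed-sheaf energy | small step | bounded | not claimed |
| Theorems 3.3, 3.4 | adaptive sheaf | explicit gain bound | unbounded | absolute constant for $\beta\ge1.2$ |
| Theorem 3.6 | fixed sheaf | gain $\le1/\sqrt2$ | unbounded | exact |
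| Theorem 3.7 | cancellation index $\le\kappa$ | $\beta>\beta_\kappa$ | unbounded | exact threshold |

*Table 1: Well-posedness results.*

## 3 Sharp thresholds for neural-sheaf equilibria

### 3.1 Adaptive sheaf equilibrium

**The model.** A state is a positive matrix $H\in\mathbb R^{nd\times q}$ with node blocks $H_v\in\mathbb R^{d\times q}$. Let $\overline H$ be $H$ with each row scaled to unit Euclidean norm, which is the normalization used in the SheafDEQ experiments. For a stored edge $e=(u\to v)$,

$$F_{u\triangleleft e}=\Pi\big(g_{\rm src}(\overline H_u,\overline H_v)\big),\qquad F_{v\triangleleft e}=\Pi\big(g_{\rm tgt}(\overline H_u,\overline H_v)\big),$$

where $\Pi(A)=A/\|A\|_{\rm F}$. The generators $g_{\rm src},g_{\rm tgt}$ are MLPs and may also read edge features.

With $Y_v=W_1H_vW_2$, the convolution is $\mathcal P(H)=(I-\Delta_{F(H)})Y$. Setting $s_{vu}=\sqrt{d_v/d_u}$, this reads

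$$\mathcal P(H)_v=\operatorname*{avg}_{e\ni v}\Big[(I-F_{v\triangleleft e}^\top F_{v\triangleleft e})Y_v+s_{vu}F_{v\triangleleft e}^\top F_{u\triangleleft e}Y_u\Big]. \tag{2}$$

The average runs over the stored edges at $v$, and $u$ is the other endpoint of $e$. Throughout, $\beta>1$ and $0\le B\le b$ entrywise. The update (1) maps every positive state into the box

$$\mathcal K=\{H:\ (\beta-1)\mathbf 1\le H\le(\beta+1)\mathbf 1+B\}.$$

**Gain and sensitivity.** The *gain* is $w=\|W_1\|_2\|W_2\|_2$. The *sensitivity* is the least $L$ such that

$$\|\Pi g(Z_1,Z_2)-\Pi g(Z_1',Z_2')\|_{\rm F}\le L\big(\|Z_1-Z_1'\|_{\rm F}+\|Z_2-Z_2'\|_{\rm F}\big)$$

for both generators, all edges, and all positive blocks with unit rows. It is finite for every Lipschitz MLP that does not vanish on the closure of this set of inputs. The case $L=0$ is that of a fixed sheaf. We write

$$\Lambda=L\sqrt d\;\frac{\beta+1+b}{\beta-1}.$$

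**Graph parameters.** Let $\widehat A$ be the normalized adjacency matrix, with entries $(d_ud_v)^{-1/2}$ on edges. Put

$$\gamma_v=\sum_u\widehat A_{vu}=\operatorname*{avg}_{u\sim v}s_{vu},\qquad \gamma=\max_v\gamma_v,\qquad r=\max_{u\sim v}s_{vu}.$$

Then $1\le\gamma\le r$. Both equal $1$ on regular graphs and $\sqrt{n-1}$ on stars.

**Two notions of well-posedness.** A model is *synchronously well posed* if $\mathcal T$ has a unique fixed point $H^\star$ and $H^{(k+1)}=\mathcal T(H^{(k)})$ converges to it from every positive state.

In an asynchronous run, a node $v$ that updates in slot $t$ applies $\mathcal T(\cdot)_v$ to the view $(H_u(\tau^v_u(t)))_u$, where $\tau_u^v(t)\le t$. The other nodes keep their states. A schedule is admissible if every node updates infinitely often and every $\tau^v_u(t)\to\infty$. The model is *asynchronously well posed* if, in addition, every admissible run from a positive state converges to $H^\star$.

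### 3.2 Limits of subhomogeneity

**Proposition 3.1 (Failure at every shift).** *Let $G$ be connected, $d,q\ge2$, $\beta>1$ and $w>1$. There are two models with gain $w$, $B=0$ and linear $\mathcal P$ such that:*

1. *the first has exactly $3^n$ fixed points, of which $2^n$ are locally attracting;*
2. *the second has one fixed point, but almost every orbit tends to a cycle of period two.*

A linear $\mathcal P$ is Lipschitz, so this refutes Theorem 3.2 and Corollary 3.3 of Bourgerie et al. (2026). The construction does not depend on how the stored edges are combined.

The mechanism is visible in two dimensions. Consider

$$T(h)=\tanh\begin{pmatrix}h_1-h_2\\h_2-h_1\end{pmatrix}+\beta\mathbf 1 .$$

For $\beta\ge1.2$ we have $|t|\operatorname{sech}^2t\le\mu(\beta+\tanh t)$ for some $\mu<1$ and all $t$, so $T$ is $\mu$-subhomogeneous. Yet $(\beta+x,\beta-x)$ is fixed for all three solutions of $x=\tanh 2x$. The shift lies in the kernel of the weight matrix and has no effect. This also refutes Theorems 3.6 and 3.7 of Sittoni and Tudisco (2024) as stated.

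The Lipschitz hypothesis has a separate drawback.

**Proposition 3.2 (Cost of global regularity).** *If $\mathcal P$ is Lipschitz on the whole positive orthant, then $\mathcal P(H)$ is a sum of $nd$ functions, each depending on a single row of $H$.*

Under that hypothesis, the state of one node cannot modulate what it receives from another. We do not assume it in the theorem below. Both propositions are proved in Appendix A.1.

### 3.3 Well-posedness

**Theorem 3.3 (Well-posedness of adaptive sheaf equilibria).** *Let $d,q\ge1$, $\beta>1$ and $L<\infty$. Define*

$$\mu_{\rm a}=w\min\big\{2+4(1+\gamma)\Lambda,\ \sqrt2+4(1+r)\Lambda\big\},\qquad \mu_{\rm s}=w\big(1+4(1+r)\Lambda\big).$$

1. *If $\mu_{\rm a}<1$, then $\mathcal T$ contracts $\mathcal K$ by the factor $\mu_{\rm a}$ in a weighted block-maximum norm, and the model is asynchronously well posed.*
2. *If $\mu_{\rm s}<1$, then $\mathcal T$ contracts $\mathcal K$ by the factor $\mu_{\rm s}$ in the Frobenius norm, and the model is synchronously well posed.*

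*In either case, with the corresponding factor $\mu$, there is a constant $C$ such that for every positive $H^{(0)}$ and all $k\ge1$,*

$$(\beta-1)\,\delta_{\mathrm T}(H^{(k)},H^\star)\le\|H^{(k)}-H^\star\|_\infty\le C\mu^{k-1}.$$

*If $L=0$, the two well-posedness conclusions also hold at $\mu_{\rm a}=1$ and $\mu_{\rm s}=1$, respectively, without the rate.*

The proof is in Appendix A.2. To state optimality, fix $G,d,q,\beta,b,L$. The *critical gain* $w_{\rm sync}$ is the supremum of those $w$ for which every model with gain at most $w$, sensitivity at most $L$ and $0\le B\le b$ is synchronously well posed. Define $w_{\rm async}$ in the same way.

**Theorem 3.4 (Optimality on every graph).** *Let $G$ be connected, $d,q\ge2$, $L>0$ and $c_\beta=(\beta+1)/(\beta-1)$. Then*

$$\frac1{2+4(1+\gamma)\Lambda}\ \le\ w_{\rm async}\ \le\ w_{\rm sync}\ \le\ \min\Big\{1,\ \frac{\sqrt3\,c_\beta}{(1+\gamma)\Lambda}\Big\}.$$

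*For every gain bound above the right-hand side, some model has at least two equilibria. The outer bounds differ by a factor of at most $2+4\sqrt3\,c_\beta$, which is below $79$ when $\beta\ge1.2$.*

The proof is in Appendix A.3. For $\beta\ge1.2$, the quantity $\Lambda$ is comparable to $L\sqrt d(1+b/\beta)$, which gives the formula in the introduction. Increasing $\beta$ beyond $b$ thus changes the critical gain by at most a constant factor. Also, the critical gain of adaptive sheaves tends to zero along stars, so no positive gain bound works on all graphs.

The sufficient condition can be built into the parameterization.

**Corollary 3.5 (A guarantee for all trainable parameters).** *Fix $\varepsilon>0$ and $\mu_0\in(0,1)$, and let the generators have $1$-Lipschitz activations. Replace $\Pi$ by $A\mapsto A/\max\{\|A\|_{\rm F},\varepsilon\}$. Let $\widehat L$ be $\varepsilon^{-1}$ times the larger of the two products of layer spectral norms, and compute $\widehat\mu_{\rm a}$ with $\widehat L$ in place of $L$. If $W_2$ is divided by $\max\{1,\widehat\mu_{\rm a}/\mu_0\}$, then the model is asynchronously well posed with contraction factor $\mu_0$, for all values of its parameters.*

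### 3.4 Robustness to staleness

The bounded-staleness model of Bourgerie et al. (2026) requires each node to update in every window of $s_{\rm upd}$ slots, to use its own current state, and to use neighbouring states at most $\tau_{\max}$ slots old. Under Theorem 3.3(1), the error at time $t$ in this model is $O\big(\mu_{\rm a}^{\lfloor t/(s_{\rm upd}+\tau_{\max})\rfloor}\big)$; see Lemma A.1. For fixed sheaves, the cost of delays can be determined exactly.

**Theorem 3.6 (Exact thresholds for fixed sheaves).** *Let $G$ be connected, $d,q\ge2$, $\beta>1$, $b\ge0$ and $L=0$. Then*

$$w_{\rm sync}=1,\qquad w_{\rm async}=1/\sqrt2,$$

*and both suprema are attained. For every $w\in(1/\sqrt2,1]$, some synchronously well-posed model of gain $w$ has a non-convergent run in the bounded-staleness model with $s_{\rm upd}=1$.*

Thus even a model whose synchronous iteration is a global Euclidean contraction can oscillate forever under bounded delays. The delay bound in the construction depends on $w$ and $G$. By Theorem 3.3, weak adaptivity lowers the two thresholds by only $O(r\Lambda)$. The proof is in Appendix A.4.

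The constant has a classical counterpart. After linearization, each node in our construction acts as the filter $\zeta(a-\zeta)/(1-a\zeta)$, with $a=1/\sqrt2$ and $\zeta$ equal to $w$ times the delay operator. This is the extremal function for the Bohr radius $1/\sqrt2$ of analytic self-maps of the disc that vanish at zero (Bombieri, 1962). The proof does not use this fact.

### 3.5 When the shift suffices

In this subsection, $\mathcal P$ in (1) is any locally Lipschitz map on the positive orthant, and states are vectorized. We say that $\mathcal P$ has *cancellation index at most* $\kappa\ge1$ if

$$|D\mathcal P(h)|\,h\le\kappa\,|\mathcal P(h)|\quad\text{for almost every }h\in\mathcal K.$$

Rescaling $\mathcal P$ does not change this property. If $\mathcal P$ is positively homogeneous, then $D\mathcal P(h)h=\mathcal P(h)$, so $\kappa=1$ is valid whenever no row of the Jacobian mixes signs. Define

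$$\beta_\kappa=\max_{t\ge0}\big(\kappa t\operatorname{sech}^2t+\tanh t\big).$$

**Theorem 3.7 (Guarantees without a norm constraint).**

1. *If $\mathcal P$ has cancellation index at most $\kappa$ and $\beta>\beta_\kappa$, then $\mathcal T$ is a Thompson contraction of $\mathcal K$ with factor*
$$\mu_\kappa=\max_{t\ge0}\frac{\kappa t\operatorname{sech}^2t}{\beta-\tanh t}<1,$$
*and it is asynchronously well posed.*
2. *If $1<\beta<\beta_\kappa$, there is a Lipschitz, positively homogeneous $\mathcal P$ with cancellation index at most $\kappa$ for which $\mathcal T$ has more than one fixed point.*
3. *Let $\mathcal P$ be positively homogeneous and $\ell$-Lipschitz on $\mathcal K$ in $\|\cdot\|_\infty$, and put $p_0=\min_i|\mathcal P(\mathbf 1)_i|$. If $\beta p_0>\ell(b+3/2)$, then $\mathcal T$ contracts $\mathcal K$ in $\|\cdot\|_\infty$ and is asynchronously well posed.*

Part 1 is the approach of Sittoni and Tudisco (2024) with strong subhomogeneity in place of subhomogeneity. The number $\beta_1=1.1996\ldots$ solves $t\tanh t=1$. The advertised shift $1.2$ is therefore correct when there is no cancellation, which includes their graph model with a nonnegative propagation matrix.

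Part 3 shows that, under the original Lipschitz hypothesis, uniqueness and linear convergence do hold for all large $\beta$ unless $\mathcal P(\mathbf 1)$ has a zero entry. The required shift depends on the model but not on the scale of its weights. The proof is in Appendix A.5.

## 4 Conclusion

A positive shift does not make a signed sheaf equilibrium well posed. The worst-case behaviour is governed by the weight gain, the sensitivity of the sheaf and the imbalance of the degrees. We determined the critical gain on every graph, exactly for fixed sheaves and up to an absolute constant for adaptive sheaves with $\beta\ge1.2$.

These thresholds concern classes of models, and an individual trained network may converge outside them. Our results do not contradict the experiments or the class-separation proposition of Bourgerie et al. (2026). We have not determined the exact constant for adaptive sheaves or measured the effect of Corollary 3.5 on accuracy.

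## A Additional theory and proofs

**A family of states.** All sheaf constructions use the following reduction. Let $\varsigma\in\mathbb R^q$ have $\lfloor q/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $q$ is odd. Then $\varsigma^\top\mathbf 1=0$, and $q':=\|\varsigma\|^2\ge2q/3$ for $q\ge2$.

Given $m\in\mathbb R^d$ with $m\ge\beta\mathbf 1$, take the constant input $B_v=(m-\beta\mathbf 1)\mathbf 1^\top$ and consider the states

$$H_v=m\mathbf 1^\top+z_v\varsigma^\top,\qquad z_v\in[-1,1]^d. \tag{3}$$

They lie in $\mathcal K$. Since $\tanh$ is odd, $\mathcal P(H)_v=p_v\varsigma^\top$ implies that $\mathcal T(H)_v$ has the form (3), with $z_v$ replaced by $\tanh p_v$. We use two channel matrices:

$$W_2^{\rm diff}=\varsigma\varsigma^\top/q',\qquad W_2^{\rm mean}=\mathbf 1\varsigma^\top/q.$$

Their norms are $1$ and at most $1$, respectively. On (3) they give $H_vW_2^{\rm diff}=z_v\varsigma^\top$ and $H_vW_2^{\rm mean}=m\varsigma^\top$. We write $\mathbf e_1,\mathbf e_2$ for the first two basis vectors of $\mathbb R^d$.

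### A.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Take $m=\beta\mathbf 1$ and let both generators be the constant $\mathbf e_2\mathbf e_2^\top$. Set $W_1=\pm w\,\mathbf e_1\mathbf e_1^\top$ and $W_2=W_2^{\rm diff}$. Every restriction map annihilates every $Y_v$, so

$$\mathcal P(H)_v=Y_v=\pm w\,(\mathbf e_1^\top H_v\varsigma/q')\,\mathbf e_1\varsigma^\top .$$

This map is linear. After one step, any state has the form (3) with $z_v=x_v\mathbf e_1$. From then on, the nodes evolve independently by $x_v\mapsto\tanh(\pm wx_v)$.

For $w>1$, the map $x\mapsto\tanh(wx)$ has exactly three fixed points, $0$ and $\pm x^\star$. The last two attract the positive and negative half-lines. This proves part 1 with the plus sign.

With the minus sign, $0$ is the only fixed point. If $x_v\ne0$, its sign alternates while $|x_v|\to x^\star$. This occurs whenever $\mathbf e_1^\top H_v^{(0)}\varsigma\ne0$, which proves part 2. ∎

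*Proof of Proposition 3.2.* Write row $j$ of $H$ as $\rho_j\nu_j$, where $\rho_j>0$ and $\|\nu_j\|=1$. The sheaf depends only on $\nu=(\nu_j)_j$, and $Y$ is linear in $H$. Hence $\mathcal P(H)=\sum_j\rho_j\Psi_j(\nu)$ for some functions $\Psi_j$.

Take $\nu,\nu'$ with $\nu_j=\nu_j'$. Set $\rho_j=1$ and $\rho_i=\epsilon$ for $i\ne j$. The two resulting states differ by $O(\epsilon)$, while their images differ by $\Psi_j(\nu)-\Psi_j(\nu')+O(\epsilon)$. Letting $\epsilon\to0$ in the Lipschitz inequality gives $\Psi_j(\nu)=\Psi_j(\nu')$. So the $j$th term depends only on row $j$. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.5

The first lemma combines the standard arguments of Edelstein (1962) and Bertsekas and Tsitsiklis (1989).

**Lemma A.1 (Convergence from block estimates).** *Let $D(H,H')=\max_vD_v(H_v,H_v')$, where each $D_v$ is a continuous metric on the corresponding block of $\mathcal K$. Suppose that $\mathcal T$ is continuous on $\mathcal K$ and that $D(\mathcal TH,\mathcal TH')<D(H,H')$ for all distinct $H,H'\in\mathcal K$. Then $\mathcal T$ is asynchronously well posed.*

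*If $\mathcal T$ contracts $D$ by a factor $\mu<1$, then in the bounded-staleness model, with $S=s_{\rm upd}+\tau_{\max}$,*

$$D(H(t),H^\star)\le\mu^{\lfloor t/S\rfloor-1}\operatorname{diam}_D\mathcal K\qquad(t\ge S).$$

*Proof.* A minimizer $H^\star$ of $D(H,\mathcal TH)$ on the compact set $\mathcal K$ is a fixed point, since otherwise $\mathcal TH^\star$ would give a smaller value. The strict inequality makes it unique in $\mathcal K$, and every fixed point lies in $\mathcal K$.

In an admissible run, all states and views eventually lie in $\mathcal K$. Let $R=\limsup_tD(H(t),H^\star)$ and $\epsilon>0$. Eventually every view is within $R+\epsilon$ of $H^\star$, and every node updates again afterwards. Therefore

$$R\le\max\{D(\mathcal TH,H^\star):\ H\in\mathcal K,\ D(H,H^\star)\le R+\epsilon\}.$$

Let $\epsilon\to0$. By compactness, some $H\in\mathcal K$ satisfies $D(H,H^\star)\le R\le D(\mathcal TH,H^\star)$. This forces $H=H^\star$ and $R=0$.

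For the rate, we claim that all states from time $jS-\tau_{\max}$ onward lie in $\mathcal K$ and have error at most $\mu^{j-1}\operatorname{diam}_D\mathcal K$. For $j=1$, this holds because every node has updated by time $s_{\rm upd}$. If it holds for $j$, then updates from slot $jS$ onward produce errors at most $\mu^j\operatorname{diam}_D\mathcal K$. Every node has made such an update by time $jS+s_{\rm upd}=(j+1)S-\tau_{\max}$. ∎

**Lemma A.2 (Blockwise sensitivity).** *For $H,H'\in\mathcal K$, put $a_v=\|H_v-H_v'\|_{\rm F}$ and*

$$(Na)_v=\operatorname*{avg}_{u\sim v}\,(1+s_{vu})(a_v+a_u).$$

*Then $\mathcal P(H)-\mathcal P(H')=U+V$, where*

$$\|U\|_{\rm F}\le w\|a\|_2,\qquad \|U_v\|_{\rm F}\le w\operatorname*{avg}_{u\sim v}\sqrt{a_v^2+s_{vu}^2a_u^2},\qquad \|V_v\|_{\rm F}\le2w\Lambda(Na)_v .$$

*Proof.* Set $U=(I-\Delta_{F(H)})(Y-Y')$ and $V=(\Delta_{F(H')}-\Delta_{F(H)})Y'$. We have $\|Y_v-Y_v'\|_{\rm F}\le wa_v$, and every restriction map has operator norm at most $1$.

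Each node lies on $2d_v$ stored edges, so

$$0\le x^\top\Delta_Fx\le\sum_{e=(u\to v)}\Big(\frac{\|x_u\|^2}{d_u}+\frac{\|x_v\|^2}{d_v}\Big)=2\|x\|^2 .$$

Hence $\|I-\Delta_F\|_2\le1$, which gives the first bound.

For the second, fix a stored edge at $v$. Let $E=F_{v\triangleleft e}^\top F_{v\triangleleft e}$, so that $0\preceq E\preceq I$. The $d\times2d$ matrix $Z=[\,I-E,\ \ F_{v\triangleleft e}^\top F_{u\triangleleft e}\,]$ satisfies

$$ZZ^\top\preceq(I-E)^2+E=I-E(I-E)\preceq I .$$

Apply $Z$ to the stacked blocks $Y_v-Y_v'$ and $s_{vu}(Y_u-Y_u')$, and average as in (2).

For the third bound, we use the inequality

$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{\|x-y\|}{\sqrt{\|x\|\,\|y\|}}, \tag{4}$$

which follows by expanding both squares. Rows of states in $\mathcal K$ have norm at least $\sqrt q(\beta-1)$. So each restriction map on an edge between $u$ and $v$ changes by at most

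$$\eta=\frac{L(a_u+a_v)}{\sqrt q\,(\beta-1)}.$$

Each of the two products of restriction maps in (2) then changes by at most $2\eta$ in operator norm. Every block of $Y'$ has Frobenius norm at most $w\sqrt{dq}\,(\beta+1+b)$. The edge therefore contributes at most $2w\Lambda(1+s_{vu})(a_u+a_v)$ to the average. ∎

*Proof of Theorem 3.3.* We may assume $w>0$. Since $\tanh$ is $1$-Lipschitz, Lemma A.2 bounds the differences of $\mathcal T$ as well. For a positive vector $\omega$, write $\|H\|_\omega=\max_v\|H_v\|_{\rm F}/\omega_v$. Let $\pi_v=\sqrt{d_v}$, so that $\widehat A\pi=\pi$ and $\|\widehat A\|_2=1$.

*The bound involving $\gamma$.* Let $Q$ be the random-walk matrix, with $Q_{vu}=1/d_v$ for $u\sim v$. Then

$$N=I+\operatorname{diag}(\gamma_v)+Q+\widehat A .$$

Using $\sqrt{x^2+y^2}\le x+y$ for $x,y\ge0$, we get

$$\|\mathcal T(H)_v-\mathcal T(H')_v\|_{\rm F}\le(Ma)_v,\qquad M=w(I+\widehat A+2\Lambda N).$$

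We bound the spectral radius of $M$ by testing it from the left. We have $\pi^\top\widehat A=\pi^\top$ and

$$(\pi^\top Q)_u=\sum_{v\sim u}d_v^{-1/2}=\gamma_u\pi_u .$$

Thus $\pi^\top M\le w(2+4(1+\gamma)\Lambda)\,\pi^\top$.

The matrix $M$ is nonnegative and irreducible, so it has a positive eigenvector $\omega$ with eigenvalue $\rho(M)$. Multiplying $M\omega=\rho(M)\omega$ by $\pi^\top$ gives $\rho(M)\le w(2+4(1+\gamma)\Lambda)$. Since $a\le\|H-H'\|_\omega\,\omega$, this number is a Lipschitz constant of $\mathcal T$ on $\mathcal K$ in $\|\cdot\|_\omega$.

*The bounds involving $r$.* Both $s_{vu}$ and $1/s_{vu}$ are at most $r$. Hence $(1+s_{vu})(a_v+a_u)\le(1+r)(a_v+s_{vu}a_u)$, that is,

$$Na\le(1+r)(I+\widehat A)a .$$

If $a\le t\pi$, then $\sqrt{a_v^2+s_{vu}^2a_u^2}\le\sqrt2\,t\pi_v$ and $Na\le2(1+r)t\pi$. So $\mathcal T$ has Lipschitz constant at most $w(\sqrt2+4(1+r)\Lambda)$ in $\|\cdot\|_\pi$. Also $\|Na\|_2\le2(1+r)\|a\|_2$, which together with $\|U\|_{\rm F}\le w\|a\|_2$ gives the constant $\mu_{\rm s}$ in the Frobenius norm.

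*Convergence.* Part 1 follows from Lemma A.1. Part 2 follows from the same lemma with the whole state treated as one block. The rates follow from $H^{(1)}\in\mathcal K$, equivalence of norms, and the fact that $\log$ is $(\beta-1)^{-1}$-Lipschitz on $[\beta-1,\infty)$.

Finally, let $L=0$, so that $\mu_{\rm a}=\sqrt2\,w$ and $\mu_{\rm s}=w$. In the boundary cases, $\mathcal P$ is nonexpansive in $\|\cdot\|_\pi$ and in the Frobenius norm, respectively. Since $|\tanh x-\tanh y|<|x-y|$ for $x\ne y$, the map $\mathcal T$ strictly decreases every nonzero distance. Lemma A.1 applies again. ∎

*Proof of Corollary 3.5.* The new normalization is the Euclidean projection of $A/\varepsilon$ onto the unit ball. It is therefore $\varepsilon^{-1}$-Lipschitz, and the sensitivity is at most $\widehat L$. The preceding proof used only that the restriction maps have operator norm at most $1$, which remains true. Since $\mu_{\rm a}$ is linear in $w$, the rescaled model has $\mu_{\rm a}\le\mu_0$. ∎

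### A.3 Proof of Theorem 3.4

The first inequality follows from Theorem 3.3, and the second from the definitions. Proposition 3.1 gives $w_{\rm sync}\le1$. It remains to construct two equilibria when $w(1+\gamma)\Lambda>\sqrt3\,c_\beta$.

*Weights.* Take $m=(\beta,\beta+b,\dots,\beta+b)^\top$, so that $0\le B\le b$. Set

$$W_1=w\,\mathbf e_2m^\top/\|m\|,\qquad W_2=W_2^{\rm mean}.$$

The gain is at most $w$. On the family (3), $Y_v=w\|m\|\,\mathbf e_2\varsigma^\top$ is constant, so all feedback passes through the sheaf.

*Generators.* For a small $\theta_0>0$, define

$$\theta(Z)=\operatorname{clip}_{[-\theta_0,\theta_0]}\big(L\,\mathbf e_1^\top Z\varsigma/\sqrt{q'}\big),$$

$$g_{\rm src}(Z_1,Z_2)=\mathbf e_1\big(\mathbf e_2-\theta(Z_1)\mathbf e_1\big)^\top,\qquad g_{\rm tgt}(Z_1,Z_2)=-\mathbf e_1\big(\mathbf e_2-\theta(Z_2)\mathbf e_1\big)^\top .$$

Each is a ReLU network with two hidden units. Each is $L$-Lipschitz and has output norm at least $1$. By (4), the sensitivity is at most $L$.

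*Reduced dynamics.* Put $\theta_v=\theta(\overline H_v)$ and $f_v=(\mathbf e_2-\theta_v\mathbf e_1)/\sqrt{1+\theta_v^2}$. For either orientation of an edge,

$$F_{v\triangleleft e}^\top F_{v\triangleleft e}=f_vf_v^\top,\qquad F_{v\triangleleft e}^\top F_{u\triangleleft e}=-f_vf_u^\top .$$

By (2), the family (3) is invariant. The first coordinate $x_v$ of $z_v$ is updated to

$$x_v^+=\tanh\Bigg(\frac{w\|m\|\,\theta_v}{\sqrt{1+\theta_v^2}}\ \operatorname*{avg}_{u\sim v}\bigg[\frac1{\sqrt{1+\theta_v^2}}+\frac{s_{vu}}{\sqrt{1+\theta_u^2}}\bigg]\Bigg).$$

Here $\theta_v=\vartheta(x_v)$, where

$$\vartheta(x)=\operatorname{clip}_{[-\theta_0,\theta_0]}\frac{L\sqrt{q'}\,x}{\sqrt{q\beta^2+q'x^2}}$$

is odd and nondecreasing.

*Two invariant boxes.* Choose $v$ with $\gamma_v=\gamma$. Whatever the other coordinates are, $x_v^+$ has the sign of $x_v$, and

$$|x_v^+|\ge\psi(|x_v|),\qquad \psi(x)=\tanh\frac{w\|m\|(1+\gamma)\vartheta(x)}{1+\theta_0^2}.$$

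We have $\|m\|\ge\sqrt{d/2}\,(\beta+b)$, $q'/q\ge2/3$, and $\Lambda\le c_\beta L\sqrt d\,(\beta+b)/\beta$. Therefore

$$(1+\theta_0^2)\,\psi'(0)=\frac{w\|m\|(1+\gamma)L\sqrt{q'/q}}{\beta}\ge\frac{w(1+\gamma)\Lambda}{\sqrt3\,c_\beta}>1 .$$

Choose $\theta_0$ so small that $\psi'(0)>1$, and then $\eta\in(0,1)$ with $\psi(\eta)\ge\eta$. Within $[-1,1]^{nd}$, the boxes $\{x_v\ge\eta\}$ and $\{x_v\le-\eta\}$ are disjoint and invariant. Brouwer's theorem gives a fixed point in each.

For the ratio of the bounds, put $X=(1+\gamma)\Lambda$. Then $(2+4X)\min\{1,\sqrt3\,c_\beta/X\}\le2+4\sqrt3\,c_\beta$, and $c_\beta\le11$ for $\beta\ge1.2$. ∎

### A.4 Proof of Theorem 3.6

Theorem 3.3 gives synchronous well-posedness for $w\le1$ and asynchronous well-posedness for $w\le1/\sqrt2$. Proposition 3.1 shows that $w_{\rm sync}\le1$. Now fix $w\in(1/\sqrt2,1]$ and put $\alpha=w/\sqrt2\in(1/2,1)$.

*The model.* Take $m=\beta\mathbf 1$, $W_2=W_2^{\rm diff}$, and all restriction maps equal to $\mathbf e_1\mathbf e_1^\top$. Let $W_1$ be

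$$\alpha\begin{pmatrix}1&-1\\1&1\end{pmatrix}$$

on the first two coordinates and zero elsewhere. The gain is $w\le1$, so the model is synchronously well posed.

Use (3) with $z_v=(x_v,y_v,0,\dots,0)$, and write $o_v=x_v-y_v$. In slot $t$, let every node update, using its own current state and the states of its neighbours at a common time $\tau(t)$. By (2),

$$x_v(t+1)=\tanh\Big(\alpha\sum_u\widehat A_{vu}\,o_u(\tau(t))\Big),\qquad y_v(t+1)=\tanh\big(\alpha(x_v(t)+y_v(t))\big). \tag{5}$$

*Constants.* For $\epsilon>0$, set $\epsilon_v=\epsilon\sqrt{d_v}$, so that $\sum_u\widehat A_{vu}\epsilon_u=\epsilon_v$. Put $\xi_v=\tanh(\alpha\epsilon_v)$. The map $\phi_v(y)=\tanh(\alpha(\xi_v+y))$ is an increasing $\alpha$-contraction; let $\eta_v$ be its fixed point. As $\epsilon\to0$,

$$\xi_v=\alpha\epsilon_v+o(\epsilon),\qquad \eta_v=\frac{\alpha^2}{1-\alpha}\,\epsilon_v+o(\epsilon),\qquad \xi_v+\eta_v=\frac{\alpha}{1-\alpha}\,\epsilon_v+o(\epsilon).$$

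Since $\alpha>1/2$, we can fix $\epsilon$ small and then an integer $J\ge1$ large so that, for every $v$,

$$\epsilon_v+\xi_v\le\tanh\alpha,\qquad \xi_v+\eta_v-2\alpha^J\ge\epsilon_v. \tag{6}$$

*The schedule.* Let $t_0=0$, $t_1=1$, and $t_{k+1}=t_k+J+1$ for $k\ge1$. Set $\tau(0)=0$. For $k\ge1$, set

$$\tau(t)=t_k\quad(t_k\le t<t_k+J),\qquad \tau(t_k+J)=t_{k-1}.$$

All delays are at most $2J+1$. Messages are used out of order, which the bounded-staleness model permits. Start from $x_v(0)=(1+\epsilon_v)/2$ and $y_v(0)=(1-\epsilon_v)/2$.

*Oscillation.* We claim that

$$(-1)^k\,o_v(t_k)\ge\epsilon_v\qquad\text{for all }k\text{ and }v.$$

We have $o_v(0)=\epsilon_v$. By (5) and (6), $o_v(1)=\xi_v-\tanh\alpha\le-\epsilon_v$.

Assume the claim for $k-1$ and $k$. Since (5) is odd, it suffices to treat even $k$. The first $J$ slots after $t_k$ read $o_u(t_k)\ge\epsilon_u$, so

$$x_v(t)\ge\xi_v\qquad(t_k+1\le t\le t_k+J).$$

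For these $J$ values of $t$, we get $y_v(t+1)\ge\phi_v(y_v(t))$. As $y_v(t_k+1)\ge-1$,

$$y_v(t_{k+1})\ge\phi_v^J(-1)\ge\eta_v-2\alpha^J .$$

Slot $t_k+J$ reads $o_u(t_{k-1})\le-\epsilon_u$, so $x_v(t_{k+1})\le-\xi_v$. By (6),

$$o_v(t_{k+1})\le-\xi_v-\eta_v+2\alpha^J\le-\epsilon_v .$$

This proves the claim, so the run does not converge. ∎

### A.5 Proof of Theorem 3.7

*Part 1.* The map $U\mapsto\log\mathcal T(e^U)$ is Lipschitz on the box $\log\mathcal K$. Write $h=e^U$ and $t=\mathcal P(h)_i$. Almost everywhere, row $i$ of its Jacobian has absolute sum

$$\frac{\operatorname{sech}^2t\;\big(|D\mathcal P(h)|h\big)_i}{\beta+B_i+\tanh t}\le\frac{\kappa|t|\operatorname{sech}^2t}{\beta-\tanh|t|}\le\mu_\kappa .$$

The box is convex with nonempty interior, so the map is $\mu_\kappa$-Lipschitz in $\|\cdot\|_\infty$. The maximum defining $\mu_\kappa$ is attained, and it is below $1$ exactly when $\beta>\beta_\kappa$. The Thompson metric is a maximum of block metrics, so Lemma A.1 applies.

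*Part 2.* Choose $t>0$ with $\kappa t\operatorname{sech}^2t+\tanh t>\beta$. Put $h_0=\beta-\tanh t$, $c=t/h_0$, and

$$\varphi(x)=\big(\operatorname{clip}_{[1/2,2]}x\big)^{(\kappa-1)/2}.$$

In two dimensions, with $B=0$, define

$$\mathcal P(h)=-c\,\big(h_2\,\varphi(h_2/h_1),\ h_1\,\varphi(h_1/h_2)\big).$$

This map is positively homogeneous, continuous and piecewise smooth with bounded derivative, hence Lipschitz. Where $1/2<h_2/h_1<2$, each component is a monomial whose exponents have absolute sum $\kappa$. Elsewhere, each component is a multiple of one coordinate. So the cancellation index is at most $\kappa$.

The point $(h_0,h_0)$ is fixed. The eigenvalues of $D\mathcal T$ there are $-c\operatorname{sech}^2t$ and $\kappa c\operatorname{sech}^2t$, and the latter exceeds $1$ by the choice of $t$. Thus $\det(I-D\mathcal T)<0$, and this fixed point has index $-1$. Since $\mathcal T$ maps $\mathcal K$ into its interior, the Brouwer degree of $I-\mathcal T$ on $\mathcal K$ is $+1$. There must be another fixed point.

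*Part 3.* We have $\beta\mathbf 1\in\mathcal K$ and $\mathcal P(\beta\mathbf 1)=\beta\mathcal P(\mathbf 1)$. Every $h\in\mathcal K$ satisfies $\|h-\beta\mathbf 1\|_\infty\le1+b$. Hence each entry of $\mathcal P$ keeps its sign on $\mathcal K$ and has absolute value at least

$$R=\beta p_0-\ell(1+b)>\ell/2 .$$

Since $\cosh^2R\ge1+R^2\ge2R$, the Lipschitz constant of $\mathcal T$ on $\mathcal K$ is at most $\ell\operatorname{sech}^2R\le\ell/(2R)<1$. Lemma A.1 completes the proof. ∎
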